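# The Complexity of Approximating the Privacy Parameters of Loop-Free Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the problem of approximately verifying differential privacy for loop-free probabilistic programs, modelled as randomized Boolean circuits. The task is to tell $(\varepsilon,\delta)$-private programs from programs that are not $(\varepsilon',\delta')$-private. Gaboardi, Nissim and Purser showed that this is at least as hard as satisfiability and asked for a finer classification.

We prove a trichotomy. Fix distinct pairs $(\varepsilon,\delta)\le(\varepsilon',\delta')$ with $\delta'<1$ and with $e^\varepsilon,e^{\varepsilon'},\delta,\delta'$ rational. Under randomized many-one reductions, the task is equivalent to a complete problem for $\mathsf{coNP}$ if $\delta<\delta'$, for $\Pi_2^p$ if $\delta=\delta'=0$, and for $\mathsf{coNP}^{\#\mathsf P}$ if $\delta=\delta'>0$.

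If $0<\varepsilon<\varepsilon'$ are fixed, $\delta$ is part of the input and $\delta'=2\delta$, the task is $\mathsf{coSBP}^{\mathsf{NP}}$-complete. So is the gap problem for Rényi privacy with a fixed rational order $\lambda>1$ and fixed positive thresholds. Finally, relative to an oracle, these two problems are strictly harder under deterministic reductions than the gap problem for pure privacy.

## 1 Introduction

A deployed differentially private program [8] comes with two numbers, $\varepsilon$ and $\delta$, that bound what its output reveals about any individual. These numbers are usually derived by hand for an idealized algorithm. One would prefer a tool that reads them off the code.

Gaboardi, Nissim and Purser [10] studied the cost of such a tool for loop-free Boolean programs. They proved that deciding $\varepsilon$-differential privacy is $\mathsf{coNP}^{\#\mathsf P}$-complete, and they placed the $(\varepsilon,\delta)$ version between $\mathsf{coNP}^{\#\mathsf P}$ and $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$.

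Exact values are rarely needed, and for the composition of private components a small error makes the problem tractable [19]. For general circuits, [10] shows that approximating either parameter is $\mathsf{NP}$-hard and leaves the classification open. This left a range from the first level of the polynomial hierarchy to the counting classes above.

We determine how far the lower bound can be raised. The answer depends on where the error is allowed.

### 1.1 Contributions

The table summarizes the complexity of separating $(\varepsilon,\delta)$-private circuits from circuits that are not $(\varepsilon',\delta')$-private. Parameters are fixed unless stated otherwise, and $\delta'<1$. The classes are defined in Section 2.

| Gap | Level, up to randomized reductions | Complete, under deterministic reductions, for |
|---|---|---|
| $\delta<\delta'$ and $\varepsilon\le\varepsilon'$ | $\mathsf{coNP}$ | $\forall\cdot\mathsf{SZK}$, if $\delta>0$ |
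| $\delta=\delta'=0$ and $\varepsilon<\varepsilon'$ | $\Pi_2^p$ | $\forall\cdot\mathsf{PostBPP}$, if $\varepsilon>0$ |
| $\delta$ in the input, $\delta'=c\delta$ with $c>1$, and $\varepsilon<\varepsilon'$ | $\Pi_2^p$ | $\mathsf{coSBP}^{\mathsf{NP}}$, if $\varepsilon>0$ |
| Rényi privacy with thresholds $0<\rho<\rho'$ | $\Pi_2^p$ | $\mathsf{coSBP}^{\mathsf{NP}}$ |
| $\delta=\delta'>0$ and $\varepsilon<\varepsilon'$ | $\mathsf{coNP}^{\#\mathsf P}$ | $\mathsf{coNP}^{\#\mathsf P}$ |

- **An additive gap in $\delta$.** Here the lower bound of [10] is optimal up to randomization (Section 3).

- **Pure privacy, small $\delta$ and Rényi privacy.** Here the lower bound rises by one level, and the upper bound falls into the polynomial hierarchy (Section 4). One input bit suffices for hardness. Under randomized reductions, it is $\Pi_2^p$-hard even to tell a perfectly private circuit from one that is not $\varepsilon$-private for any $\varepsilon$.

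- **A gap in $\varepsilon$ alone, with $\delta>0$.** Here a construction in [10] already yields $\mathsf{coNP}^{\#\mathsf P}$-hardness. We show that this is optimal, because any fixed gap in $\varepsilon$ removes one of the two counting oracles (Section 5).

- **A black-box separation.** Consider a circuit that uses a program as a black box and turns the gap between $\delta>0$ and $\delta'$, at a fixed $\varepsilon>0$, into a fixed gap in pure privacy. We show unconditionally that it has size $\Omega(1/\sqrt{\delta'})$ (Section 7).

Section 6 assembles the trichotomy and classifies the two approximation problems defined in [10]. We do not treat the problem without a gap.

## 2 Preliminaries

**Numbers.** Rationals are pairs of binary integers. We write $\alpha=e^\varepsilon$ and $\alpha'=e^{\varepsilon'}$, and assume that $\alpha,\alpha'\ge1$ and $\delta,\delta'\ge0$ are rational. We write $(v)_+=\max(v,0)$.

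### 2.1 Differential privacy in probabilistic circuits

Loop-free probabilistic programs and randomized Boolean circuits translate into each other efficiently [10], so we work with circuits. A circuit $\psi$ has $n$ input bits, $m$ fair coins and $\ell$ output bits. Its output distribution on input $x$ is $P_x$. Two inputs are *neighbors* if they differ in at most one bit.

For distributions $P,Q$ let
$$\Delta_\alpha(P,Q)=\sum_o\big(P(o)-\alpha Q(o)\big)_+=\max_E\big(P(E)-\alpha Q(E)\big).$$
This is non-increasing in $\alpha$, and $\Delta_1$ is total variation distance. Let $\delta_\psi(\alpha)$ be the maximum of $\Delta_\alpha(P_x,P_{x'})$ over ordered pairs of neighbors. The circuit is *$(\varepsilon,\delta)$-private* if $\delta_\psi(e^\varepsilon)\le\delta$. It is *$\varepsilon$-private* if this holds with $\delta=0$.

For $\lambda>1$ let
$$R_\lambda(P,Q)=\sum_{o:P(o)>0}P(o)^\lambda Q(o)^{1-\lambda},$$
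which may be infinite. The circuit is *$(\lambda,\rho)$-Rényi private* [18] if $R_\lambda(P_x,P_{x'})\le e^{(\lambda-1)\rho}$ for all neighbors.

### 2.2 Gap problems

**Definition 1.** We consider three promise problems.

- $\mathrm{Gap}(\varepsilon,\delta;\varepsilon',\delta')$ has fixed parameters $\varepsilon\le\varepsilon'$ and $\delta\le\delta'<1$, with at least one inequality between the pairs strict. A circuit is a yes-instance if it is $(\varepsilon,\delta)$-private, and a no-instance if it is not $(\varepsilon',\delta')$-private.
- $\mathrm{RelGap}(\varepsilon,\varepsilon',c)$ has fixed parameters $\varepsilon<\varepsilon'$ and a fixed rational $c>1$. A pair $(\psi,\delta)$ is a yes-instance if $\psi$ is $(\varepsilon,\delta)$-private, and a no-instance if $\psi$ is not $(\varepsilon',c\delta)$-private.
- $\mathrm{RenyiGap}(\lambda,\rho,\rho')$ has a fixed rational $\lambda>1$ and fixed $0<\rho<\rho'$. A circuit is a yes-instance if it is $(\lambda,\rho)$-Rényi private, and a no-instance if it is not $(\lambda,\rho')$-Rényi private.

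The first is the distinguishing problem of [10], phrased as in [7] so that the two cases are disjoint.

### 2.3 Complexity classes

All classes consist of promise problems. Reductions are deterministic polynomial-time many-one reductions unless stated otherwise. A *randomized* reduction may err with probability $1/3$.

We use three standard complete problems. UNSAT is complete for $\mathsf{coNP}$. The problem $\forall\exists$-SAT asks whether a circuit $V$ satisfies $\forall y\,\exists z\,V(y,z)$, and is complete for $\Pi_2^p$. All-Min-Sat asks whether, for every $x$, a formula $\phi(x,z)$ holds for at most half of all $z$. It is complete for $\mathsf{coNP}^{\#\mathsf P}$ (see [10]).

**The operator $\forall$.** A problem is in $\forall\cdot\mathcal C$ if there are a problem $\Pi'\in\mathcal C$ and a polynomial $p$ with the following properties. If $u$ is a yes-instance, then $(u,w)$ is a yes-instance of $\Pi'$ for every $w\in\{0,1\}^{p(|u|)}$. If $u$ is a no-instance, then $(u,w)$ is a no-instance of $\Pi'$ for some such $w$.

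**Postselection.** A problem is in $\mathsf{PostBPP}$, also called $\mathsf{BPP}_{\rm path}$ [13], if there are $A,B\in\#\mathsf P$ with $A>2B$ on yes-instances and $B>2A$ on no-instances. This class contains $\mathsf{NP}$, so $\Pi_2^p\subseteq\forall\cdot\mathsf{PostBPP}$.

**Approximate counting with an oracle.** A problem is in $\mathsf{coSBP}^{\mathsf{NP}}$ if there are $F\in\#\mathsf P^{\mathsf{NP}}$ and a polynomial-time computable integer $t\ge1$ with $F\le t$ on yes-instances and $F\ge2t$ on no-instances [5]. This class also contains $\Pi_2^p$. The inclusion $\mathsf{SBP}\subseteq\mathsf{AM}$ relativizes [5, 12], so every problem in $\mathsf{coSBP}^{\mathsf{NP}}$ has a randomized reduction to $\forall\exists$-SAT. Likewise, every problem in $\mathsf{coAM}$ has a randomized reduction to UNSAT.

We use the following known results.

**Fact 2 (statistical zero knowledge).**

1. $\mathsf{SZK}$ is closed under complement [20] and contained in $\mathsf{AM}\cap\mathsf{coAM}$ [1, 9].
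2. For every problem in $\mathsf{SZK}$ and every constant $d$, a polynomial-time algorithm maps instances to pairs of sampling circuits. Their total variation distance is at most $2^{-d}$ on yes-instances and at least $1-2^{-d}$ on no-instances [21].
3. For all constants $0<\tau<\tau'<1$, deciding whether two sampling circuits are at distance at most $\tau$ or at least $\tau'$ is in $\mathsf{SZK}$ (Hu and Liu [16, Theorem 4.5]).

**Fact 3 (approximate counting [17, 22]).** Fix $\kappa>1$. The number of satisfying assignments of a circuit can be estimated within a factor $\kappa$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. It can also be so estimated by a randomized algorithm with an $\mathsf{NP}$ oracle, with error probability $2^{-j}$, in time polynomial in $j$ and the circuit size.

**Fact 4 (Toda and Watanabe [24]).** $\#\mathsf P^{\mathsf{PH}}\subseteq\mathsf{FP}^{\#\mathsf P}$.

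**Fact 5 (isolation [25]).** One can sample in polynomial time a circuit $h$ on $k$ bits such that, for each nonempty $S\subseteq\{0,1\}^k$, exactly one element of $S$ satisfies $h$ with probability at least $1/(8k)$.

## 3 The complexity of an additive gap in $\delta$

**Theorem 6.** Let $\delta<\delta'$. Then $\mathrm{Gap}(\varepsilon,\delta;\varepsilon',\delta')$ is $\mathsf{coNP}$-hard and lies in $\forall\cdot\mathsf{SZK}\subseteq\mathsf{coAM}\cap\Pi_2^p$. If also $\delta>0$, it is $\forall\cdot\mathsf{SZK}$-complete.

### 3.1 The problem is in $\forall\cdot\mathsf{SZK}$

The universal quantifier ranges over pairs $x,x'$, and pairs that are not neighbors are accepted. Write $P=P_x$ and $Q=P_{x'}$. Since $\Delta_\alpha\ge\Delta_{\alpha'}$, it suffices to separate $\Delta_\alpha(P,Q)\le\delta$ from $\Delta_\alpha(P,Q)>\delta'$ in $\mathsf{SZK}$.

Let $P^q$ output a sample of $P$ with probability $q$, and a new symbol otherwise. Summing the positive parts of $P^{1/\alpha}-Q$ gives
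$$\Delta_1(P^{1/\alpha},Q)=1-\frac1\alpha+\frac{\Delta_\alpha(P,Q)}\alpha .$$
Choose a dyadic $q\in[0,1]$ within $(\delta'-\delta)/(3\alpha)$ of $1/\alpha$. A circuit samples $P^q$ exactly, and replacing $1/\alpha$ by $q$ changes the distance by at most $|q-1/\alpha|$. A constant gap remains, so Fact 2(3) applies.

For the inclusion in $\mathsf{coAM}$, Merlin sends $w$ and then proves that $(u,w)$ is a no-instance, using Fact 2(1). Such a protocol can be converted to an $\mathsf{AM}$ protocol [2]. The inclusion in $\Pi_2^p$ follows from $\mathsf{SZK}\subseteq\mathsf{AM}\subseteq\Pi_2^p$.

### 3.2 Hardness

Given a formula $\phi$, consider the deterministic circuit $\psi(x,b)=b\wedge\phi(x)$. For every $\alpha$, the value $\delta_\psi(\alpha)$ is $0$ if $\phi$ is unsatisfiable and $1$ otherwise. This gives $\mathsf{coNP}$-hardness, as in [10].

Now let $\delta>0$, and let $u$ be an instance of a problem in $\forall\cdot\mathsf{SZK}$. Choose $d$ with $2^{-d}\le\delta$ and $1-\alpha'2^{-d}>\delta'$. Fact 2(2) assigns circuits $C_{w,0},C_{w,1}$ to each $(u,w)$.

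We cannot simply take $w$ as the input, because the distributions for different $w$ may be far apart. Instead, the input consists of a bit $b$ and one block of $2^d$ bits for each bit of $w$. The circuit $\psi$ forms $w$ by reading a uniformly random position of each block. It then computes $C_{w,b}$ and outputs a sample from it, encoded with a fixed length.

Suppose $u$ is a yes-instance. A changed bit inside a block is read with probability $2^{-d}$, so it moves the output distribution by at most $2^{-d}$ in total variation. Changing $b$ also moves it by at most $2^{-d}$, since this holds conditionally on each $w$. So $\psi$ is $(0,\delta)$-private.

Suppose $u$ is a no-instance, witnessed by $w$. Fill the $i$th block with copies of $w_i$. The two values of $b$ give distributions $P,Q$ with $P(E)-Q(E)\ge1-2^{-d}$ for some event $E$. Then $Q(E)\le2^{-d}$, and so
$$P(E)-\alpha'Q(E)\ge1-\alpha'2^{-d}>\delta'.$$
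This proves Theorem 6. ∎

**Remark.** When $\delta<\delta'$, the problem is $\mathsf{NP}$-hard under Turing reductions. If it were $\mathsf{NP}$-hard under many-one reductions, then $\mathsf{NP}\subseteq\mathsf{coAM}$ and the polynomial hierarchy would collapse [6].

## 4 The complexity of gaps for pure privacy, small $\delta$ and Rényi privacy

**Theorem 7.** Let $\varepsilon<\varepsilon'$.

1. $\mathrm{RelGap}(\varepsilon,\varepsilon',c)$ is in $\mathsf{coSBP}^{\mathsf{NP}}$, and is complete for this class if $\varepsilon>0$.
2. $\mathrm{RenyiGap}(\lambda,\rho,\rho')$ is $\mathsf{coSBP}^{\mathsf{NP}}$-complete.
3. $\mathrm{Gap}(\varepsilon,0;\varepsilon',0)$ is in $\forall\cdot\mathsf{PostBPP}$, and is complete for this class if $\varepsilon>0$. For every $\varepsilon\ge0$ it is $\Pi_2^p$-hard under randomized reductions.

All the hardness results hold for circuits with one input bit.

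### 4.1 RelGap and RenyiGap are in $\mathsf{coSBP}^{\mathsf{NP}}$

Estimates of $P(o)$ and $Q(o)$ do not give a relative estimate of $P(o)-\alpha Q(o)$, because the two terms may cancel. A gap in $\varepsilon$ absorbs this error.

**Lemma 8.** Let $\kappa>1$ satisfy $\kappa^4\alpha\le\alpha'$, and let $\beta=\kappa^2\alpha$. If $\tilde p,\tilde q$ are within a factor $\kappa$ of $p,q\ge0$, then
$$\kappa^{-1}(p-\alpha'q)\ \le\ \tilde p-\beta\tilde q\ \le\ \kappa(p-\alpha q).$$

*Proof.* The middle term is at least $p/\kappa-\kappa^3\alpha q$ and at most $\kappa p-\kappa\alpha q$. ∎

The next lemma folds a maximum over inputs, and the randomness of an estimator, into a single count.

**Lemma 9.** Let $c_0>1$ be a constant, and let $p$ be polynomial in the length of an instance $u$ of a problem $\Pi$. Suppose the following.

- A rational $t>0$ is computable from $u$ in polynomial time.
- Given $u$, $1^j$, a seed $\sigma$ of length $\mathrm{poly}(|u|,j)$, and $w,o\in\{0,1\}^p$, a rational $g_\sigma(w,o)\in[0,2^p]$ is computable in polynomial time with an $\mathsf{NP}$ oracle.
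- For all but a $2^{-j}$ fraction of seeds, $\max_w\sum_o g_\sigma(w,o)$ is at most $t$ if $u$ is a yes-instance, and at least $c_0t$ if $u$ is a no-instance.

Then $\Pi\in\mathsf{coSBP}^{\mathsf{NP}}$.

*Proof.* Multiply $g$ and $t$ by a sufficiently large integer of polynomial length that does not depend on $j$. Round $g$ down and $t$ up. Rounding changes each sum by at most $2^p$. After replacing $c_0$ by $(1+c_0)/2$, we may therefore assume that all values are integers and that $\sum_og_\sigma(w,o)\le2^q$, for a polynomial $q$ independent of $j$.

Choose $d=O(p)$ with $c_0^d\ge2^{p+3}$, and set $j=qd$. Let $Z$ be the number of seeds, and define
$$F=\sum_\sigma\sum_w\Big(\sum_og_\sigma(w,o)\Big)^d .$$
This function is in $\#\mathsf P^{\mathsf{NP}}$. On a yes-instance,
$$F\le Z2^pt^d+2^{-j}Z2^p2^{qd}\le2Z2^pt^d.$$
On a no-instance, $F\ge\frac Z2c_0^dt^d\ge4Z2^pt^d$. ∎

To apply the lemma, run the randomized estimator of Fact 3 with error $2^{-j-n-\ell}$, using the same seed for every $(x,o)$. Clip the resulting estimates $\tilde P_x(o)$ to $[0,1]$. For all but a $2^{-j}$ fraction of seeds, every $\tilde P_x(o)$ is within a factor $\kappa$ of $P_x(o)$. The string $w$ encodes neighbors $(x,x')$, and $g$ is zero on invalid encodings.

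**RelGap.** We may assume $\delta>0$. Indeed, if $\alpha'$ has denominator $v$, then a positive value of $\Delta_{\alpha'}$ is at least $1/(v2^m)$. So $\delta=0$ can be replaced by $1/(2cv2^m)$.

Choose a rational $\kappa>1$ with $\kappa^4\le\alpha'/\alpha$ and $\kappa^3\le c$. Set
$$g_\sigma(w,o)=\big(\tilde P_x(o)-\beta\tilde P_{x'}(o)\big)_+ .$$
For accurate seeds, Lemma 8 gives
$$\kappa^{-1}\delta_\psi(\alpha')\le\max_w\sum_og_\sigma(w,o)\le\kappa\,\delta_\psi(\alpha).$$
So Lemma 9 applies with $t=\kappa\delta$ and $c_0=\kappa$. This argument also works when $\alpha$ is part of the input and only the ratio $\alpha'/\alpha$ is fixed.

**RenyiGap.** Choose rationals $r<r'$ between $e^{(\lambda-1)\rho}$ and $e^{(\lambda-1)\rho'}$. Let $g_\sigma(w,o)$ be the value $\tilde P_x(o)^\lambda\tilde P_{x'}(o)^{1-\lambda}$, computed within a factor $\kappa$ and capped at $r'$. We take it to be $0$ if $\tilde P_x(o)=0$, and $r'$ if $\tilde P_x(o)>0=\tilde P_{x'}(o)$.

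For accurate seeds, each term before capping is within a factor $\kappa_1=\kappa^{2\lceil\lambda\rceil}$ of the true term. So the maximum sum is at most $\kappa_1r$ on yes-instances and at least $r'/\kappa_1$ on no-instances. Lemma 9 applies once $\kappa$ is close enough to $1$.

### 4.2 $\mathsf{coSBP}^{\mathsf{NP}}$-hardness

A *counting function* with witness length $k$ maps $y\in\{0,1\}^a$ to the number of $z\in\{0,1\}^k$ for which a given circuit accepts $(y,z)$. Counting functions are efficiently closed under sums, products and multiplication by binary constants. The witness length can be increased by padding with bits that must be zero.

**Lemma 10.** Let $A,B$ be counting functions on $\{0,1\}^a$ with witness length $k$, and let $j\ge1$. One can efficiently build a circuit with one input bit and $m=a+k+j$ coins whose two output distributions $P,Q$ on $\{0,1\}^a\cup\{\bot\}$ satisfy
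$$P(y)=A(y)/2^m,\qquad Q(y)=B(y)/2^m.$$
The values $P(\bot)$ and $Q(\bot)$ are within a factor $\omega_j:=1/(1-2^{-j})$ of each other.

*Proof.* The input bit selects the circuit for $A$ or the one for $B$. Sample $y$, $z$ and $j$ further coins. Output $y$ if the selected circuit accepts $(y,z)$ and the $j$ coins are all $1$. Otherwise output $\bot$. Both probabilities of $\bot$ lie in $[1-2^{-j},1]$. ∎

For a circuit $V(y,z)$ with $|y|=a$ and $|z|=k$, let $N(y)$ be the number of accepted $z$. Call $y$ *empty* if $N(y)=0$, and let $e(V)$ be the number of empty $y$. The following normal form is the known identity $\#\mathsf P^{\mathsf{NP}}=\#\cdot\mathsf{coNP}$ (see [15]).

**Lemma 11.** Fix a problem in $\mathsf{coSBP}^{\mathsf{NP}}$ and a constant $D$. From an instance one can efficiently compute $V$ and an integer $1\le t\le2^a$ such that $e(V)\le t$ on yes-instances and $e(V)>Dt$ on no-instances.

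*Proof.* Raise $F$ and $t$ to a constant power so that the gap exceeds $D$. Encode an accepting path by its nondeterministic choices, its oracle answers, and the lexicographically first witness for each positive answer. Pad the encoding to a length $a$ with $2^a\ge t$.

Each accepting path has exactly one encoding, and being a valid encoding is a $\mathsf{coNP}$ property. Let $V(y,z)$ check that $z$ refutes the validity of $y$. Then $e(V)=F$. ∎

**Lemma 12.** For every $\alpha>1$ there is a constant $C\ge1$ such that each $V$ can be efficiently turned into a circuit $\psi_V$ with one input bit and
$$\delta_{\psi_V}(\beta)=\frac{e(V)}{C\,2^{a+k}}\qquad\text{for all }\beta\ge\alpha .$$
The circuit $\psi_V$ evaluates $V$ once, as a black box.

*Proof.* Choose $j$ with $\omega_j\le\alpha$. Apply Lemma 10 to $A=2^jN+1$ and $B=2^jN$, with witness length $k+j+1$. Then $2^m=C2^{a+k}$ for $C=2^{2j+1}$.

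If $y$ is not empty, then $1\le P(y)/Q(y)\le1+2^{-j}\le\omega_j$. So neither these outcomes nor $\bot$ contribute to $\Delta_\beta$ in either direction. An empty $y$ has $P(y)=2^{-m}$ and $Q(y)=0$. ∎

**Hardness of RelGap.** Apply Lemma 11 with $D=c$, and output $\psi_V$ together with $\delta=t/(C2^{a+k})$. By Lemma 12 this is a reduction, which proves Theorem 7(1).

**Hardness of RenyiGap.** Put $r=e^{(\lambda-1)\rho}>1$ and $r'=e^{(\lambda-1)\rho'}$. Choose a constant $j$ with $\omega_j^{\lambda-1}+2^{-j}\le r$, and apply Lemma 11 with $D=2^{j+\lambda}r'$.

Let $m_0=a+k+2j+1$, and let $b$ be the largest integer such that
$$t\,2^{(\lambda-1)b-m_0}\le2^{-j}.$$
Since $1\le t\le2^a$, we have $0\le b\le m_0/(\lambda-1)$. By maximality, the left side exceeds $2^{-j-\lambda}$.

Apply Lemma 10 to
$$A=2^{b+j}N+2^b,\qquad B=2^{b+j}N+1,$$
with witness length $k+b+j+1$, so that $m=m_0+b$.

Every outcome has $Q\le\omega_jP$, and hence $R_\lambda(Q,P)\le\omega_j^{\lambda-1}\le r$. In $R_\lambda(P,Q)$, each empty $y$ contributes exactly $2^{(\lambda-1)b-m_0}$. All other outcomes have $P\le\omega_jQ$, so together they contribute at most $\omega_j^{\lambda-1}$.

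On yes-instances, therefore, $R_\lambda(P,Q)\le2^{-j}+\omega_j^{\lambda-1}\le r$. On no-instances, $R_\lambda(P,Q)>D2^{-j-\lambda}=r'$. This proves Theorem 7(2).

### 4.3 Pure privacy

**Membership.** Quantify universally over $(x,x',o)$. For neighbors, let $p=2^mP_x(o)$ and $q=2^mP_{x'}(o)$, which are $\#\mathsf P$ functions. Choose a rational $\beta=u/v$ strictly between $\alpha$ and $\alpha'$, and a constant $d$ with $(\beta/\alpha)^d\ge4$ and $(\alpha'/\beta)^d\ge4$. Set
$$A=4(uq)^d+1,\qquad B=4(vp)^d.$$
For non-neighbors set $A=1$ and $B=0$.

If $p\le\alpha q$, then $B\le(uq)^d$, so $A>2B$. If $p>\alpha'q$, then $p\ge1$ and $A<(vp)^d+1\le B/2$. Hence the problem is in $\forall\cdot\mathsf{PostBPP}$.

**Hardness for $\varepsilon>0$.** An instance of a problem in $\forall\cdot\mathsf{PostBPP}$ gives counting functions $A(w)$ and $B(w)$. Choose $d$ with $\omega_d\le\alpha$ and $2^d\ge\alpha'$. Apply Lemma 10 to $A^d+B^d$ and $A^d$, with $j=d$.

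If $A>2B$ everywhere, then $P$ and $Q$ are pointwise within a factor $\omega_d$, so the circuit is $\varepsilon$-private. If $B(w)>2A(w)$ for some $w$, then $P(w)>\alpha'Q(w)$.

**Hardness for $\varepsilon=0$.** Now the two distributions must agree exactly on yes-instances. We split the probabilistic polynomial for OR of Beigel, Reingold and Spielman [3] and Tarui [23] into its positive and negative parts.

**Lemma 13.** There is a randomized polynomial-time map from $\forall\exists$-SAT instances to circuits with one input bit, with the following properties. A true instance yields a $0$-private circuit with probability at least $2/3$. A false instance always yields a circuit that is not $\varepsilon'$-private for any $\varepsilon'$.

*Proof.* Let $d=8k(a+2)$, and sample independent circuits $h_1,\dots,h_d$ from Fact 5. Let $s_i(y)$ count the $z$ with $V(y,z)\wedge h_i(z)$. Define
$$A(y)=\sum_{\substack{I\subseteq[d]\\|I|\text{ even}}}\ \prod_{i\in I}s_i(y),\qquad B(y)=\sum_{\substack{I\subseteq[d]\\|I|\text{ odd}}}\ \prod_{i\in I}s_i(y).$$
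These are counting functions. A witness is a tuple $(I,z_1,\dots,z_d)$ in which $|I|$ has the right parity, $z_i$ is counted by $s_i(y)$ for $i\in I$, and $z_i=0^k$ for $i\notin I$. Apply Lemma 10 to $A$ and $B$, and note that
$$A(y)-B(y)=\prod_{i=1}^d\big(1-s_i(y)\big).$$

Suppose that no $y$ is empty. The probability that some $y$ has $s_i(y)\neq1$ for all $i$ is at most $2^ae^{-(a+2)}<1/3$. Outside this event $A=B$, and so $P=Q$.

If some $y$ is empty, then all $s_i(y)$ vanish. So $A(y)=1$ and $B(y)=0$, which gives $P(y)>0=Q(y)$. ∎

This completes the proof of Theorem 7.

## 5 The complexity of a gap in $\varepsilon$ alone

**Theorem 14.** Let $\varepsilon<\varepsilon'$ and $0<\delta<1$. Then $\mathrm{Gap}(\varepsilon,\delta;\varepsilon',\delta)$ is $\mathsf{coNP}^{\#\mathsf P}$-complete.

### 5.1 The problem is in $\mathsf{coNP}^{\#\mathsf P}$

The algorithm of [10] uses one counting oracle to compare the probabilities of each outcome, and a second to sum over outcomes. With a gap in $\varepsilon$, approximate counting can replace the first.

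Fix neighbors $x,x'$, and let $\kappa$ and $\beta$ be rationals as in Lemma 8. Using the deterministic estimator of Fact 3, define
$$E=\{o:\tilde P_x(o)>\beta\tilde P_{x'}(o)\},\qquad W=P_x(E)-\alpha P_{x'}(E).$$
By Lemma 8, every $o\in E$ has $P_x(o)>\alpha P_{x'}(o)$, and $E$ contains every $o$ with $P_x(o)>\alpha'P_{x'}(o)$. Therefore
$$\Delta_{\alpha'}(P_x,P_{x'})\le W\le\Delta_\alpha(P_x,P_{x'}).$$

The integers $2^mP_x(E)$ and $2^mP_{x'}(E)$ count the coin strings that satisfy a predicate in $\mathsf{PH}$. By Fact 4, $W$ is computable in polynomial time with a $\#\mathsf P$ oracle. The algorithm accepts if $W\le\delta$ for all neighbors.

This argument too allows $\alpha$ and $\delta$ to be part of the input, as long as $\alpha'/\alpha$ is fixed.

### 5.2 Hardness

We use the circuit from Appendix C of the full version of [10], with an offset that handles any fixed rational $\delta$.

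Let $\phi(x,z)$ be an All-Min-Sat instance with $|z|=k\ge1$, and let $N(x)$ count the satisfying $z$. Choose $m=k+O(1)$ so that the integer $D=\lfloor\delta2^m\rfloor-2^{k-1}$ satisfies $0\le D\le2^m-2^k$. On input $(x,0)$, the circuit $\psi$ outputs $0$. On input $(x,1)$, it outputs $1$ with probability $p(x)=(D+N(x))/2^m$, and $0$ otherwise.

Any two of these distributions are at distance at most $\max_xp(x)$. The neighbors $(x,1)$ and $(x,0)$, with the event $\{1\}$, show that $\delta_\psi(\beta)\ge p(x)$. So $\delta_\psi(\beta)=\max_xp(x)$ for every $\beta\ge1$. This is at most $\delta$ exactly when $N(x)\le2^{k-1}$ for all $x$. ∎

## 6 Approximating the privacy parameters $\varepsilon,\delta$

**Theorem 15 (trichotomy).** For all parameters allowed in Definition 1, $\mathrm{Gap}(\varepsilon,\delta;\varepsilon',\delta')$ is equivalent under randomized many-one reductions to

- UNSAT, if $\delta<\delta'$;
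- $\forall\exists$-SAT, if $\delta=\delta'=0$;
- All-Min-Sat, if $\delta=\delta'>0$.

RelGap and RenyiGap are equivalent to $\forall\exists$-SAT in the same sense.

*Proof.* Combine Theorems 6, 7 and 14 with the randomized reductions recalled in Section 2.3. The pure problem is the special case $\delta=0$ of RelGap. So it inherits the upper bound for RelGap, and RelGap inherits its hardness. ∎

We now turn to the two function problems of [10]. *Approximate-$\delta$* asks, given $\psi$ and $\varepsilon$, for an upper bound within $\gamma$ on the least valid $\delta$. *Approximate-$\varepsilon$* asks, given $\psi$ and $\delta$, for an upper bound within $\gamma$ on the least valid $\varepsilon$. If there is no valid $\varepsilon$, the answer is $\infty$.

**Corollary 16.** Fix a rational $0<\gamma<1$. Under randomized polynomial-time Turing reductions:

1. Approximate-$\delta$ with fixed $\varepsilon$ is equivalent to UNSAT.
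2. Approximate-$\delta$ with $e^\varepsilon$ in the input is equivalent to $\forall\exists$-SAT.
3. Approximate-$\varepsilon$ with $\delta=0$ is equivalent to $\forall\exists$-SAT.
4. Approximate-$\varepsilon$ with fixed $0<\delta<1$, or with $\delta$ in the input, is equivalent to All-Min-Sat.

*Proof.* We begin with the upper bounds. Whether or not the promise holds, the answer "yes" to a gap question certifies $(\varepsilon',\delta')$-privacy, and the answer "no" refutes $(\varepsilon,\delta)$-privacy. Majority voting makes this true, with high probability, for polynomially many questions at once.

For (1), let $h=\gamma/2$. Ask the question $(\varepsilon,ih;\varepsilon,(i+1)h)$ for each $i\ge0$ with $(i+1)h<1$. Output $(i+1)h$ for the first "yes", or $1$ if there is none. The error is at most $2h$.

For (2), replace each of these questions by the RelGap question with $\delta=ih$, $\alpha'=(1+h)\alpha$ and $c=1+h$. The event form of $\Delta$ gives $\Delta_{(1+h)\alpha}\ge(1+h)\Delta_\alpha-h$. So "yes" still certifies $\delta_\psi(\alpha)\le(i+1)h$.

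For (3) and (4), choose a rational $\kappa>1$ with $\kappa^3\le e^\gamma$. Ask the question with $\alpha=\kappa^i$ and $\alpha'=\kappa^{i+1}$ for $i=0,1,\dots$, up to the first $i$ with $\kappa^i\ge2^m$. Sections 4.1 and 5.1 cover such questions. The first "yes" determines the least $\varepsilon$ to within $2\ln\kappa$, which leaves room for rounding. If there is no "yes", the answer is $\infty$, because $\delta_\psi(\alpha)$ is constant for $\alpha\ge2^m$.

The lower bound in (1) follows from Section 3.2, where the optimal $\delta$ is $0$ or $1$. Those in (3) and (4) follow from Lemma 13 and Section 5.2, where the optimal $\varepsilon$ is $0$ or $\infty$.

For the lower bound in (2), choose $j$ with $1-2^{-j}>\gamma$, and let $V$ be a $\forall\exists$-SAT instance. On input $(y,0)$, output the conjunction of a fresh coin and $V(y,z)$ for a random $z$. On input $(y,1)$, output the disjunction of $j$ coins. If no $y$ is empty, both outcomes have probability at least $2^{-m}$ on every input, so $\delta_\psi(2^m)=0$. If some $y$ is empty, then $\delta_\psi(2^m)\ge1-2^{-j}>\gamma$. ∎

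## 7 A black-box separation of approximate and pure privacy

Theorem 15 gives a randomized reduction from RelGap to the pure gap problem. For a constant additive gap in $\delta$, Theorems 6 and 7 give a deterministic reduction to the pure gap problem with $\varepsilon>0$. We show that no efficient deterministic black-box reduction exists when $\delta'$ is negligible, however small the positive value $\delta$ is.

A *black-box transformation* is a randomized circuit $\Psi$ with gates that evaluate an unknown function $\psi:\{0,1\}\times\{0,1\}^m\to\{0,1\}^\ell$. The circuit $\Psi$ chooses both the input bit and the coins of each call. We regard $\psi$ as a program with one input bit, and write $\Psi^\psi$ for the combined program.

**Theorem 17.** Fix $\varepsilon>0$ and $0\le\varepsilon_1<\varepsilon_2$. There is a constant $c_1>0$ such that for all $0<\delta\le\delta'<1$ there are $m,\ell=O(1+\log(1/\delta))$ for which the following holds. Suppose that a black-box transformation $\Psi$ satisfies two conditions.

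- If $\psi$ is $(\varepsilon,\delta)$-private, then $\Psi^\psi$ is $\varepsilon_1$-private.
- If $\psi$ is not $(\varepsilon',\delta')$-private for any $\varepsilon'$, then $\Psi^\psi$ is not $\varepsilon_2$-private.

Then $\Psi$ has size at least $c_1/\sqrt{\delta'}$.

The idea is to start from a program with many revealing outcomes, so that $\Psi^\psi$ has a violating outcome. We then repair all but a few of the revealing outcomes in such a way that this violation survives.

*Proof.* Let $C$ be the constant of Lemma 12. Let $T=2^k$ be the largest power of two with $2CT^2\le1/\delta'$. We may assume $T\ge2$, since otherwise the bound is trivial for small $c_1$. By maximality, $T>1/\sqrt{8C\delta'}$. Let $a$ be least with $2^a\ge\max(1/\delta,16T)$.

A *table* is a function $f:\{0,1\}^a\to\{0,1\}^k\cup\{\bot\}$, and we call its arguments *rows*. It defines the predicate $V(y,z)=[f(y)=z]$ and hence the program $\psi_V$ of Lemma 12. The empty rows are those with $f(y)=\bot$. By that lemma:

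- if at most $T$ rows are empty, then $\psi_V$ is $(\varepsilon,\delta)$-private;
- if more than $2^a/(2T)$ rows are empty, then $\psi_V$ is not $(\varepsilon',\delta')$-private for any $\varepsilon'$.

Fix $0<\eta<1$ with $(1-\eta)^2e^{\varepsilon_2}\ge e^{\varepsilon_1}$. Suppose for contradiction that $\Psi$ has size $S\le\eta T/4$. We use only that $\Psi$ has at most $S$ input bits and at most $S$ output bits, and that each run asks at most $S$ questions of the form "is $f(y)=z$?". Let $p_{x,o}(f)$ be the probability that it outputs $o$ on input $x$ with table $f$.

Choose a uniformly random table $f$ with no empty rows. Independently, choose a set $R$ that contains each row independently with probability $1/T$. For a set $H$ of rows, let $f_H$ be $f$ with the rows of $H$ emptied. We show that three events occur together with positive probability.

*Step 1: $f_R$ produces a violation.* The mean of $|R|$ is $2^a/T\ge16$. By Chebyshev's inequality, $|R|>2^a/(2T)$ except with probability $1/4$. In that case there are neighbors $x,x'$ and an outcome $o$ with
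$$p_{x,o}(f_R)>e^{\varepsilon_2}p_{x',o}(f_R).\tag{1}$$
Take the first such triple, so that it depends only on $f_R$.

*Step 2: filling rows does not shrink the left side much.* Condition on a table $f_R$ for which Step 1 succeeds. The values of $f$ on $R$ are still uniform. For fixed coins, the run on input $x$ with table $f_R$ asks about some pair $(y,f(y))$ with $y\in R$ with probability at most $S/T$. If it asks about no such pair, the run is the same with every table $f_H$ for $H\subseteq R$.

Apply Markov's inequality to the coin strings that give the output $o$. Except with probability $S/(\eta T)\le1/4$,
$$p_{x,o}(f_H)\ge(1-\eta)\,p_{x,o}(f_R)\quad\text{for all }H\subseteq R.\tag{2}$$

*Step 3: a few empty rows control the right side.* We claim that, except with probability $1/4$, every pair $(x',o)$ has a set $H\subseteq R$ with $|H|\le S$ and
$$p_{x',o}(f_R)\ge(1-\eta)\,p_{x',o}(f_H).\tag{3}$$

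Fix $f$ and an arbitrary pair $(x',o)$. Call $R$ *bad* if no such $H$ exists. Consider the following procedure, which does not see $R$. Start with $H=\emptyset$, and repeat these steps $S+1$ times.

1. Sample a run on input $x'$ with table $f_H$, conditioned on the output being $o$.
2. Pick $i\in\{1,\dots,S\}$ uniformly, and add the row of the run's $i$th question to $H$.

The procedure gives up if the conditioning is impossible, if there is no $i$th question, or if the row is already in $H$.

Suppose $R$ is bad, and the current set satisfies $H\subseteq R$ and $|H|\le S$. Since (3) fails, $p_{x',o}(f_H)>0$, and more than an $\eta$ fraction of the coin strings that give $o$ with $f_H$ do not give $o$ with $f_R$. The two tables differ only on $R\setminus H$, so each such run asks about a row of $R\setminus H$. The next round therefore adds a new element of $R$ with probability at least $\eta/S$.

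So when $R$ is bad, the procedure finds $S+1$ distinct elements of $R$ with probability at least $(\eta/S)^{S+1}$. But its output is independent of $R$, so overall it does this with probability at most $T^{-(S+1)}$. Hence
$$\Pr[R\text{ is bad}]\le\Big(\frac S{\eta T}\Big)^{S+1}\le4^{-(S+1)}.$$
A union bound over the at most $4^S$ pairs $(x',o)$ proves the claim.

The three failure probabilities sum to at most $3/4$. Fix $f$ and $R$ for which all three steps succeed. Take the triple from Step 1 and the set $H$ that Step 3 gives for $(x',o)$. By (2), (1) and (3),
$$p_{x,o}(f_H)>(1-\eta)^2e^{\varepsilon_2}p_{x',o}(f_H)\ge e^{\varepsilon_1}p_{x',o}(f_H).$$
But $f_H$ has at most $S\le T$ empty rows, so the transformed program must be $\varepsilon_1$-private. This contradiction shows that $S>\eta T/4$. ∎

**Corollary 18.** There is an oracle relative to which $\mathsf{coSBP}^{\mathsf{NP}}\not\subseteq\forall\cdot\mathsf{PostBPP}$.

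*Proof.* For each $k\ge2$, the oracle holds the predicate $V$ of a table with $T=2^k$ and $a=3k$. Let $1^k$ be a yes-instance if at most $T$ rows are empty, and a no-instance if more than $T^2/2$ are. This problem is in $\mathsf{coSBP}^{\mathsf{NP}}$ relative to every such oracle.

Take a candidate $\forall\cdot\mathsf{PostBPP}$ algorithm and a large $k$, and fix the oracle outside the $k$th table. The reduction of Section 4.3 turns the algorithm into a circuit with $\mathrm{poly}(k)$ inputs, outputs and questions. By the proof of Theorem 17, the algorithm fails on some $k$th table that satisfies the promise. Diagonalize against all candidates, each time choosing $k$ beyond the lengths queried so far. ∎

The proof of Theorem 7 relativizes. So for circuits with gates for this oracle, the pure gap problem reduces deterministically to RelGap (with $\varepsilon>0$) and to RenyiGap, and neither reduces back.

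## 8 Related work

The closest work is [10], which supplies the model, the question, and the $\mathsf{coNP}$ and $\mathsf{coNP}^{\#\mathsf P}$ lower bounds that we use. Bun, Gaboardi and Glinskih [7] study Boolean programs with loops. There the exact problems and the gap problems, including those for Rényi privacy, are all $\mathsf{PSPACE}$-complete, so the distinctions found here disappear. Murtagh and Vadhan [19] treat composition when only the parameters of the components are known. Gilbert and McMillan [11] bound the number of samples needed to test privacy without access to the code.

Section 3 builds on the study of Statistical Difference begun by Sahai and Vadhan [21]. Berman, Degwekar, Rothblum and Vasudevan [4] give a constant-round protocol for estimating statistical distance, which would suffice for our $\mathsf{coAM}$ bound. Membership in $\forall\cdot\mathsf{SZK}$ for every constant gap relies on the recent theorem of Hu and Liu [16].

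Böhler, Glaßer and Meister [5] introduced $\mathsf{SBP}$. Watson [26] showed that estimating the min-entropy of a samplable distribution is complete for it, and Theorem 7 gives analogous complete problems one level higher.

The nearest predecessor of Corollary 18 is the oracle of [5] relative to which $\mathsf{SBP}\not\subseteq\Sigma_2^p$. Since $\mathsf{SBP}\subseteq\mathsf{PostBPP}$, that oracle also shows that no relativizing argument puts the pure gap problem with $\varepsilon>0$ in $\Pi_2^p$ itself. Moving a certificate from one instance to an instance with the opposite answer is familiar from top-down lower bounds for depth-three circuits [14]. In Theorem 17 the certificate is a ratio of two probabilities, and both have to be controlled.

## 9 Conclusions and future work

**Solvers for approximate verification.** The authors of [10] observe that exact verification calls for solvers that combine quantifiers with counting. Our results show when a gap removes this need. With randomization, a SAT solver suffices for a constant additive gap in $\delta$ at fixed $\varepsilon$. A solver for two quantifier blocks is necessary and sufficient for the pure gap problem, RelGap and RenyiGap. Counting remains necessary when a positive $\delta$ must be met exactly.

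**Boundary parameters.** Theorem 15 covers all fixed parameters, but we have not identified the exact class under deterministic reductions when $\delta=0<\delta'$, or when $\varepsilon=\delta=\delta'=0$. The same holds for RelGap with $\varepsilon=0$.

**The cost of reducing to pure privacy.** We do not know whether the exponent $1/2$ in Theorem 17 is optimal.
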